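\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\pp}{\mathfrak{p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}

\title{The Range of Gauge-Equivariant Attention:\\
Wilson Loops of Length $3d-3$ Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two networks of relations can pass the same test around every short
cycle and still be different. How long must the cycles be? Sarkar,
Mukherjee and Sato showed that an $O(d)$-equivariant edge update from
one cycle is a limit of powers of its holonomy weighted by class
functions. We prove a finite form for any number of cycles: every
equivariant update is exactly a sum of short words in the holonomies,
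weighted by functions of Wilson loops with at most $3d-3$ letters.
This is optimal up to an additive constant. On a graph with $n$
entities, walks of $3nd-3$ edges suffice, and the factor $3$ is again
optimal. Behind this is an exact answer to the word-length problem in
Specht's theorem. For $d\ge3$, traces of words of length at most $3d-3$
decide unitary similarity of $d\times d$ matrices, and length $3d-4$
does not. The best bound available from earlier work was
$3\sqrt2\,d-3$. The same argument shows that the algebra
$M_d(\C)^r$ has length exactly $(r+1)d-2$ for every $r\ge2$. The case
$r=1$ is Paz's conjecture, which we do not settle.
\end{abstract}

\section{Frame freedom and the range of an update}
\label{sec:setting}

Take a connected graph on $n$ entities, with a transport
$T_{uv}=T_{vu}^{-1}\in O(d)$ on each edge. A change of frames acts by
$T_{uv}\mapsto g_uT_{uv}g_v^{-1}$. An \emph{equivariant update} of the
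edge $ij$ is a function $U(T)\in\R^{d\times d}$ that transforms as
$T_{ij}$ does. For a walk $p$ we write $T_p$ for the product of the
transports along it. When $p$ is closed, $\tr T_p$ is a Wilson loop.

\textbf{Holonomies and range.} Choose a spanning tree through $ij$.
The remaining edges give holonomies $H=(H_1,\dots,H_b)$ based at $i$.
Sarkar, Mukherjee and Sato~\cite{sms} observe that $U=\Psi(H)\,T_{ij}$,
where $\Psi$ is equivariant under simultaneous conjugation. Their main
theorem describes a continuous $\Psi$ for $b=1$, as a limit of sums
$\sum_rc_r(H)H^r$. For $b>1$ the powers become words in the letters
$H_k^{\pm1}$, and one has to say how long these words are. Words enter
twice: as \emph{messages} $w(H)$, and through the traces on which the
coefficients depend. We call the length of the longest word used in
either role the \emph{range}. It can be counted in letters or, for
walks, in edges.

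\textbf{Prior work.} Wilson loops of unrestricted length separate gauge
orbits~\cite{procesi,levy}. Bounding their length is a form of a
question about Specht's theorem~\cite{specht}, which says that a
complex matrix $X$ is determined up to unitary similarity by the traces
of words in $X,X^*$. Let $\tau(d)$ be the least word length that suffices
in size $d$. Bounds for $\tau$ have been carried over to
quivers in~\cite{fhs}.

Recent bounds on $\tau$ come from the \emph{length} of a matrix algebra,
the least $\ell$ such that words of length at most $\ell$ span it for
every generating set. Paz~\cite{paz} conjectured $\ell\le2d-2$.
The best result we know is $\ell\le3d/\sqrt2-2$, due to Vorotnikov,
Glebskii, Shipova and Afanasev~\cite{vgsa}; it passes to subalgebras by
block reduction~\cite{markova}. Freedman, Gupta and
Guralnick~\cite{fgg} turn any such bound into $\tau\le2\ell+1$
(Table~\ref{tab}). By that route even Paz's conjecture would give only
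$4d-3$.

Our upper bound owes its outline to~\cite{vgsa}. There, a small
increment in the growth of word spaces yields a small auxiliary module,
whose algebra is studied by extending normal words. Step~4 of
Appendix~\ref{app:growth} adapts their count of admissible rows. The new
ingredients are an inequality that is sharp for algebras with several
simple factors, its equality case, and the matching examples of
Section~\ref{sec:sharp}. We build the auxiliary module by the classical
realization of a series from its Hankel matrix~\cite{fliess}, here over
a skew field. For earlier links between matrix length and algebras of
linear growth, see~\cite{psw}.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Source} & \textbf{Bound on $\tau(d)$}\\
\midrule
Pearcy~\cite{pearcy} & $2d^2$\\
Pappacena~\cite{pappacena} & $O(d^{3/2})$\\
Shitov~\cite{shitov}, refined by Sprung~\cite{sprung} & $O(d\log d)$\\
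Vorotnikov et al.~\cite{vgsa}, with~\cite{fgg,markova} & $3\sqrt2\,d-3$\\
Theorem~\ref{thm:trace} & $3d-3$, exact for $d\ge3$\\
\bottomrule
\end{tabular}
\caption{Word length sufficient to decide unitary similarity.}
\label{tab}
\end{table}

\section{Forced loops of bounded length}
\label{sec:forced}

All the upper bounds come from one dimension count. We state it first
and prove it in Appendix~\ref{app:growth}. Algebras are unital, and
the empty word is allowed.

\begin{theorem}[Growth inequality]
\label{thm:growth}
Let $A$ be a finite-dimensional semisimple complex algebra with a
finite generating set, and let $N_j$ be the span of the words of length
at most $j$. Let $L\ge2$, and let $\beta$ be a linear functional that
vanishes on $N_{L-1}$ but not on $N_L$. Suppose that $\beta$ is nonzero
on a simple factor $M_\nu(\C)$ of $A$. If $\dim A\le\frac29(L+2)^2$, then
\[
 \dim A\ \ge\ \nu\,(L+2-\nu).
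\]
If equality holds, then $1,a,\dots,a^{L+1-\nu}$ are linearly
independent for some $a\in N_1$.
\end{theorem}

\textbf{Short loops determine all loops.} The difference of two
characters is a functional to which the inequality applies.

\begin{theorem}[Trace length]
\label{thm:trace}
Let $d\ge2$. If two tuples of complex $d\times d$ matrices have equal
traces on all words of length at most $3d-3$, then they have equal
traces on all words. No smaller number has this property, and
$\tau(d)=3d-3$ for every $d\ge3$.
\end{theorem}

\begin{proof}
The lower bounds are in Section~\ref{sec:sharp}. For the upper bound,
suppose the characters differ. Write their difference as
$\beta=\sum_kc_k\tr_{V_k}$, where the $V_k$ are distinct composition
factors of the two tuples and $c_k\neq0$. The generators act on the
$V_k$ and generate $A=\prod_k\End(V_k)$. Put $\nu=\max_k\dim V_k\le d$.
Since $\sum_k\dim V_k\le2d$, we have $\dim A\le2d\nu$.

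Let $L\ge3d-2$ be the first length at which $\beta$ is nonzero. Then
$\dim A\le2d^2\le\frac29(L+2)^2$, so
\[
 2d\nu\ \ge\ \dim A\ \ge\ \nu(L+2-\nu)\ \ge\ \nu(3d-\nu)\ \ge\ 2d\nu .
\]
Equality holds throughout. Hence $1,a,\dots,a^{2d-1}$ are independent
in $A$ for some affine combination $a$ of the generators. But
$d\le3d-3$, so the first $d$ power traces of $a$ agree on the two tuples.
It therefore has the same characteristic polynomial on both. This
polynomial has degree $d$ and annihilates $a$ on every $V_k$, a
contradiction. Applying this to the pairs $(X,X^*)$ gives
$\tau(d)\le3d-3$.
\end{proof}

\textbf{Short words carry all messages.} Put
$\lambda(d)=\lfloor3d/\sqrt2\rfloor-2$. For $d\ge2$, a semisimple
algebra $A\subseteq M_d(\C)$ is spanned by the words of length at most
$\lambda(d)$ in any generating set. This is the bound of~\cite{vgsa},
and it also follows from Theorem~\ref{thm:growth}. Let $L$ be least with
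$N_L=A$, and take $\beta\ne0$ vanishing on $N_{L-1}$. Discard the
factors on which $\beta$ vanishes, and let $\nu$ be the largest
remaining size, so that $\dim A\le d\nu$. If $L+2\ge3d/\sqrt2$, the
theorem gives $L+2\le d+\nu\le2d$, which is absurd.

\begin{theorem}[Finite forced form]
\label{thm:update}
Let $d\ge2$, and let $U$ be any equivariant update of an edge $ij$ of a
connected graph on $n$ entities.
\begin{enumerate}
\item[(a)] There are functions $c_w$ of the Wilson loops $\tr u(H)$,
$|u|\le3d-3$, such that
\[
 U=\sum_{|w|\le\lambda(d)}c_w\;w(H)\,T_{ij}.
\]
\item[(b)] Also $U=\sum_pc_p\,T_p$, where $p$ runs over the walks from
$i$ to $j$ with at most $\lambda(nd)$ edges, and the $c_p$ are functions
of the Wilson loops with at most $3nd-3$ edges.
\item[(c)] If $U$ is continuous, it is a uniform limit of sums as
in~(a), and of sums as in~(b), whose coefficients are polynomials in
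the stated Wilson loops.
\item[(d)] For all $n,d\ge8$ there are a graph on $n$ entities and a
continuous $O(d)$-valued equivariant update that is not even a pointwise
limit of such sums of range less than $3d-21$ letters, nor of such sums
of range less than $(n-7)(3d-21)-1$ edges.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof intuition.} The matrix $\Psi(H)$ commutes with
every symmetry of $H$, so it lies in the algebra that $H$ generates.
Short words span that algebra. The coefficients can be chosen
invariantly, and Theorem~\ref{thm:trace} makes every invariant a
function of short loops. Appendix~\ref{app:update} proves (a)--(c), and
Section~\ref{sec:sharp} proves~(d).

\textbf{Instances.} With one cycle, (a) and (c) contain the theorem
of~\cite{sms}. In the dimension $d=4$ used in that paper, messages of at
most six letters and loops of at most nine letters express every
update, however many cycles the graph has.

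Theorem~\ref{thm:growth} also shows that \emph{$M_d(\C)^r$ has length
exactly $(r+1)d-2$ for $r\ge2$}. Indeed $r\le\frac29(r+1)^2$ for these
$r$, so the theorem rules out $L+2>(r+1)d$. For equality, let $\omega$
be a primitive $d$th root of unity. The relations $xy=\omega yx$ and
$x^d=y^{rd}=1$ present $M_d(\C)^r$, with basis $x^ky^l$ ($k<d$, $l<rd$).
The element $x^{d-1}y^{rd-1}$ is not a combination of shorter words.

\section{The extremal sector: orientation hidden from short loops}
\label{sec:sharp}

Three $2\times2$ matrices are needed before a trace can distinguish a
product from its reverse. In the Hermitian case the difference is the
triple product behind Bargmann's invariant~\cite{bargmann}. The two
constructions below make each of the three factors cost about $d$
letters. Let $S_1,S_2,S_3$ be the Pauli matrices, and write
$s\cdot S=\sum_ks_kS_k$.

\textbf{Specht's theorem needs $3d-3$ letters.} Let $d\ge3$. Choose
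distinct reals $x_1,\dots,x_d$, put $q(x)=\prod_t(x-x_t)$, and set
$s_t=(1,x_t,x_t^2)/q'(x_t)\in\R^3$. The matrix $|s_t|I+s_t\cdot S$ is
positive semidefinite of rank one, so it equals $z_tz_t^*$ for some
$z_t\in\C^2$. Let $Z$ have columns $z_t$, and put
\[
 G=Z^*Z,\qquad \Delta=\operatorname{diag}(x_1,\dots,x_d),\qquad
 C_k=Z\Delta^kZ^*.
\]
Then $\tr(G\Delta^{k_1}\cdots G\Delta^{k_r})=\tr(C_{k_1}\cdots C_{k_r})$.
The traceless part of $C_k$ is $t_k\cdot S$, where $t_k=\sum_tx_t^ks_t$.
By Lagrange interpolation, $\sum_tx_t^e/q'(x_t)$ is $0$ for $e<d-1$ and
$1$ for $e=d-1$. So $t_k=0$ for $k<d-3$, while
$t_{d-3},t_{d-2},t_{d-1}$ are independent.

If $t_{k_1},\dots,t_{k_r}$ lie in a plane through the origin, one unitary
conjugation makes all the $C_{k_l}$ real, and the trace is real. A
nonreal trace thus needs three distinct exponents that are at least
$d-3$. Its word has length at least
\[
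 3+(d-3)+(d-2)+(d-1)=3d-3 .
\]
At this length,
$\operatorname{Im}\tr(C_{d-3}C_{d-2}C_{d-1})=2\det(t_{d-3},t_{d-2},t_{d-1})\ne0$.
Now take $X=G+\mathrm i\Delta$ and $X^\top=\overline G+\mathrm i\Delta$.
Words in $X,X^*$ and words in $G,\Delta$ are linear combinations of each
other, length by length. Hence $X$ and $X^\top$ pass every Specht test of
length at most $3d-4$, but are not unitarily similar. For $d=2$, the
triples $(S_1,\pm S_2,S_3)$ first differ at length $3$. This completes the
proof of Theorem~\ref{thm:trace}.

\textbf{Orthogonal holonomies need $3d-O(1)$ letters.} Let $d\ge8$ and
$k=2\lfloor d/4\rfloor$. Split $\R^{2k}$ into planes numbered
$1,\dots,k$. Let $P$ project onto the first, and put
$J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.
Define three orthogonal matrices:
\begin{itemize}
\item $H_1$ fixes plane $1$ and swaps the pairs $(2,3),\dots,(k-4,k-3)$.
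It is
$\frac1{\sqrt2}\left(\begin{smallmatrix}S_3&I\\I&-S_3\end{smallmatrix}\right)$
on the pair $(k-2,k-1)$, and $S_1$ on plane $k$.
\item $H_2$ is
$\left(\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right)$ on the pairs
$(1,2),\dots,(k-3,k-2)$, and
$\frac1{\sqrt2}\left(\begin{smallmatrix}J&-I\\I&-J\end{smallmatrix}\right)$
on $(k-1,k)$.
\item $H_3=I-2P$.
\end{itemize}
Thus $H_1^2=I$, $H_2^2=-I$ and $H_1P=PH_1=P$. We compare
$H=(H_1,H_2,H_3)$ with $H'=(H_1,-H_2,H_3)$.

The triples are not conjugate. An orthogonal matrix conjugating $H$ to
$H'$ preserves the first plane, and inductively every plane. Blocks
joining adjacent planes are scalar, so it acts on each plane as
$\pm\gamma$ for one $\gamma\in O(2)$. The diagonal blocks force $\gamma$
to commute with $S_1$ and $S_3$ and to anticommute with $J$, which is
impossible. By (A5) below, some word $w_0$ has different traces on $H$
and $H'$.

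Let $w$ be any such word, with inverses allowed. It has an odd number of
letters $H_2^{\pm1}$, and $\tr w(H)\ne0$. Expand each $H_3$ as $I-2P$.
A term without $P$ reduces cyclically to $\pm H_2$ or to $\pm(H_1H_2)^r$
with $r$ odd. Transposition shows that its trace is zero.

Every other term is a multiple of the trace of a product of $2\times2$
blocks $PuP$, where $u$ is a word in $H_1,H_2$. Each block reduces to
$\pm P$ or to $\pm PH_2(H_1H_2)^{r-1}P$. It is skew if $u$ has an odd
number of letters $H_2^{\pm1}$, and symmetric otherwise. So an odd number
of the blocks are of the skew kind. If at most two blocks are nonscalar,
the trace vanishes: either a skew block is zero, or we have the trace of
a skew matrix times a symmetric one.

Some term therefore has three nonscalar blocks. For each of them the
reduced word must reach plane $k-2$, take a diagonal step and return.
This forces $2r-1\ge2k-5$. Consequently the cyclic word $w$ contains the
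subsequence
\begin{equation}
\label{eq:subseq}
 \bigl(H_3\,H_2(H_1H_2)^{k-3}\bigr)^3,
\end{equation}
ignoring exponents $\pm1$, and $|w|\ge6k-12\ge3d-21$. Pad all six
matrices by the identity to reach size $d$. Differences of traces do not
change.

\textbf{Graphs need $(3-o(1))nd$ edges.} Take a path of $n-7$ edges
beginning with $ij$. Attach two triangles at $i$ and one at the other
end. Put $H_1$ and $H_3$ on one edge each of the first two triangles, and
$H_2$ on one edge of the third. All other edges carry $I$. Call this
configuration $T$, and define $T'$ from $H'$ in the same way.
By~\eqref{eq:subseq}, a Wilson loop that distinguishes them crosses the
path at least $6k-12$ times. It has at least $(n-7)(3d-21)$ edges.

For a sum $U$ of either range in Theorem~\ref{thm:update}(d), the number
$\tr(UT_{ji})$ is a function of Wilson loops that agree on $T$ and $T'$.
It therefore takes the same value at both, and this persists under
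limits. For the update $w_0(H)\,T_{ij}$ the two values differ. This
proves Theorem~\ref{thm:update}(d).

\section{Discussion}
\label{sec:disc}

Frame freedom fixes the range of an edge update as well as its form.
In the worst case the range is $3d+O(1)$ letters, or $(3+o(1))nd$ edges
as $n$ and $d$ both grow. The number of independent cycles does not
enter. A layer whose scores and messages both stay below this range
misses some updates, whatever functions it uses for its weights.

These are statements about expressivity. The coefficients in the exact
formulas may be discontinuous, and we give no rate for the polynomial
approximation. For $O(d)$ the optimal number of letters is located only
between $3d-21$ and $3d-3$. We have also not improved the message length
$\lambda(d)$ of~\cite{vgsa}. For $A=M_d(\C)$, the conclusion of
Theorem~\ref{thm:growth} reads $L\le2d-2$. Replacing $\frac29$ by
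$\frac14$ in the hypothesis of that inequality would therefore prove
Paz's conjecture.

\appendix

\section{Classical results used}

\paragraph{(A1) Bergman's lemma \cite[Lemma 2.4]{kl}.} Let a set of
words over a finite alphabet be closed under taking contiguous subwords.
If it has at most $l$ words of length $l$ for some $l\ge1$, then the
number of its words of each length is bounded.

\paragraph{(A2) Small--Warfield \cite{sw}.} A finitely generated prime
algebra of Gelfand--Kirillov dimension one is a finite module over its
centre. Over $\C$, inverting the nonzero central elements therefore
gives a central simple algebra over the function field of a curve. By
Tsen's theorem this is a full matrix algebra.

\paragraph{(A3) Amitsur--Levitzki \cite{rowen}.} The standard identity
of degree $2\mu$ holds for $\nu\times\nu$ matrices over a field exactly
when $\nu\le\mu$.

\paragraph{(A4) Skew fields \cite{cohn}.} Let $\sigma$ be an
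automorphism of a field $K$. The skew polynomial ring
$K[\partial;\sigma]$ is an Ore domain. Its quotient division ring embeds
in the skew Laurent series in $\partial^{-1}$, where degrees add under
multiplication. A polynomial ring $E[x]$ in central variables over a
division ring $E$ is also an Ore domain, and its derivations and
automorphisms extend to its quotient division ring $E(x)$.

\paragraph{(A5) Real matrix algebras.} A real matrix algebra closed
under transposition equals its double commutant, and its
complexification is semisimple. Two real tuples with equal traces on all
words in the matrices and their transposes are orthogonally
conjugate~\cite{procesi}.

\section{Proof of Theorem~\ref{thm:growth}}
\label{app:growth}

Let $F=\C\langle X_1,\dots,X_m\rangle$ map onto $A$ through the
generators, and let $F_j$ consist of the polynomials of degree at most
$j$. We use the same symbol for a polynomial and its image in $A$. Put
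\[
 \Lambda=L+2,\qquad s_j=\dim N_j,\qquad h_j=s_j-s_{j-1},\qquad N_{-1}=0 .
\]
The hypothesis $\dim A\le\frac29\Lambda^2$ gives
$\nu\le\sqrt2\,\Lambda/3$.

\paragraph{Step 1: a thin level.} Call $j\in[0,L]$ \emph{thin} if
$h_j\le\min(j,L-j)$. If no level were thin, we would have
$\dim A\ge\lfloor\Lambda^2/4\rfloor>\frac29\Lambda^2$, since
$\Lambda\ge4$. Let $h\ge1$ be the least value of $h_j$ at a thin level.
Then
\begin{equation}
\label{eq:trap}
 h_j\ge\min(j+1,\ L+1-j,\ h)\quad(0\le j\le L),
 \qquad\text{so}\qquad \dim A\ge h(\Lambda-h).
\end{equation}
As $h\le L/2$, it follows that $h\le\Lambda/3$.

\paragraph{Step 2: generic multiplication.} Let $K=\C(x)$, with variables
$x_{i,t}$ for $0\le i\le m$ and $t\in\mathbb Z$. Let $\sigma$ shift $t$
by one, and put $a_t=x_{0,t}+\sum_{i\ge1}x_{i,t}X_i$. A subscript $K$
denotes extension of scalars. On $A_K$ define
\[
 \partial y=\sigma(y)\,a_0 .
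\]
This makes $A_K$ a left module over $R=K[\partial;\sigma]$, and the
action commutes with left multiplication by $A$. Let $D$ be the quotient
division ring of $R$. Vector spaces over division rings are left spaces.

\begin{lemma}
\label{lem:stable}
Let $E$ be a division $\C$-algebra, and let $X_1,\dots,X_m$ act linearly
on a finite-dimensional $E$-space $V$. Let $U$ be a subspace of
$E(x)\otimes_EV$. If $a_t\,\sigma^{\pm1}(U)\subseteq U$ for some $t$ and
some choice of sign, then $X_iU\subseteq U$ for all $i$.
\end{lemma}

\begin{proof}
The operator $a_t$ is injective: clear denominators in a kernel vector
and look at its top coefficient in $x_{0,t}$. So $U=a_tU'$, where
$U'=\sigma^{\pm1}(U)$.

Let $\mathcal I$ be the set of $t'$ such that some derivative
$d/dx_{i,t'}$ fails to preserve $U$. It is finite, since a basis of $U$
involves finitely many variables. The corresponding set for $U'$ is
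$\mathcal I\pm1$. The derivatives with $t'\ne t$ commute with $a_t$, so
these two sets agree outside $t$. A nonempty finite set differs from its
translate in at least two points. Hence $\mathcal I$ is empty, and all
derivatives preserve both $U$ and $U'$.

For $z\in U'$, differentiate $a_tz\in U$ with respect to $x_{0,t}$ and
$x_{i,t}$. This gives $z\in U$ and $X_iz\in U$. Thus $U'=U$ and
$X_iU\subseteq U$.
\end{proof}

Applied to right multiplication on $A$, the lemma shows that every
$R$-submodule of $A_K$ is a right ideal. Therefore $A_K=R\cdot1$.
Moreover the factor $M_\nu(K)$ is a direct sum of copies of its row
space $W$, which is a simple $R$-module with $\dim_KW=\nu$.

\begin{lemma}
\label{lem:rank}
Let $Y'\subseteq Y\subseteq A_K$ be $K$-subspaces with
$\partial Y'\subseteq Y$. Let $\phi$ be a $K$-linear map from $Y$ to a
$D$-space, with $\phi(\partial y)=\partial\phi(y)$ for $y\in Y'$. Then
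$\dim_DD\phi(Y)\le\dim_KY/Y'$.
\end{lemma}

\begin{proof}
Let $(y_r)$ be a basis of $Y'$. The map $D\otimes_KY\to D\phi(Y)$ kills
the vectors $\partial\otimes y_r-1\otimes\partial y_r$. These are
independent over $D$. Otherwise, clearing denominators and taking the
highest power of $\partial$ would give a relation among the $y_r$.
\end{proof}

\paragraph{Step 3: a small module.} Extend $\beta$ linearly over $K$,
and set
\[
 f(y)=\sum_{l\ge0}\partial^{-l}\,\beta(\partial^ly)\qquad(y\in A_K).
\]
This map is $K$-linear, and
\begin{equation}
\label{eq:f}
 \partial f(y)=\partial\,\beta(y)+f(\partial y),\qquad
 \deg f(y)\le j-L\quad\text{for }y\in N_j .
\end{equation}
So $f$ is $R$-linear modulo $\pp=R\partial$. Each $y$ is killed by a
nonzero element of $R$, whence $f(y)\in D$. Also $f(1)\ne0$, because
$\beta(\partial^L1)=\beta(a_{L-1}\cdots a_0)\ne0$.

Consider the matrix $(f(uw))$ with rows indexed by the words $|w|\le l$
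and columns by the words $|u|\le k$. Let $r(k,l)$ be the dimension of its
row space over $D$. It is at least $1$ when $k,l\ge0$. Choose a thin $j$
with $h_j=h$. Apply Lemma~\ref{lem:rank} with $Y=N_{j,K}$,
$Y'=N_{j-1,K}$ and $\phi(y)=(f(uy))_{|u|\le L-j}$. By~\eqref{eq:f} its
hypothesis holds, so $r(L-j,j)\le h$.

Start at $(k,l)=(L-j,j)$. As long as lowering $k$ or $l$ by one lowers
the rank, do so. Both indices stay at least as large as the rank, so
they stay positive. We stop at a pair with
\[
 \eta:=r(k,l)=r(k-1,l)=r(k,l-1),\qquad 1\le\eta\le h,\qquad
 k+l\ge L-h+\eta .
\]
Let $M$ be this row space, and let $[w]$ be the row of $w$. The rows with
$|w|<l$ span $M$, and a vector $z\in M$ is determined by its entries
$z(u)$ with $|u|<k$. So $X_i[w]=[X_iw]$, for $|w|<l$, extends to a
$D$-linear operator on $M$. It is well defined because
$(X_iz)(u)=z(uX_i)$ for $|u|<k$.

Put $v=[1]$ and $\xi(z)=z(1)$. By induction, $wv=[w]$ for $|w|\le l$ and
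$\xi(uz)=z(u)$ for $|u|\le k$. Set
\[
 c=L-h+1,\qquad \delta=c-\eta+1=\Lambda-h-\eta\ \ge\ \eta .
\]
We have shown that
\begin{equation}
\label{eq:real}
 \xi(wv)=f(w)\qquad(|w|\le c+\eta-1).
\end{equation}
The spaces $DF_iv$ grow strictly until they fill $M$. Likewise the
common kernels of $\xi F_i$ shrink strictly to zero. So there are words
$w_r,u_r$ of length at most $r-1$, for $1\le r\le\eta$, such that the
$w_rv$ are a basis of $M$ and $z\mapsto(\xi(u_rz))_r$ is an isomorphism
onto $D^\eta$.

By~\eqref{eq:real}, the map $y\mapsto yv$ on $F_c$ descends to a
$\C$-linear map $\psi_0\colon N_c\to M$. Let $\psi\colon N_{c,K}\to M$ be
its $K$-linear extension, using $K\subset D$. Then
$\xi(u_r\psi(y))=f(u_ry)$. Since $(\eta-1)+(c-1)<L$,
equation~\eqref{eq:f} gives
\begin{equation}
\label{eq:psi}
 \psi(\partial y)=\partial\psi(y)\qquad(y\in N_{c-1,K}).
\end{equation}
Let $\B$ be the image of $F$ in $\End_D(M)$, and let $\B_j$ be the image
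of $F_j$.

\paragraph{Step 4: $\dim_\C\B_j=O(j)$.} Suppose not. We first show that
subspaces of $\B_K$ have large boundary. As in~\cite[\S5]{vgsa}, we
extend normal words to the left.

\begin{lemma}
\label{lem:boundary}
Under this supposition, let $l\ge1$, and let
$\B_{l-1}\subseteq Z\subseteq Z^+$, where $Z,Z^+$ are finite-dimensional
$K$-subspaces of $\B_K$ with $X_iZ\subseteq Z^+$ for all $i$. Then
$\dim_KZ^+/Z\ge l+1$.
\end{lemma}

\begin{proof}
Order words by length and then lexicographically. A word is
\emph{normal} if its image in $\B$ is not a combination of earlier
words. Normal words form a basis, and their contiguous subwords are
normal. Call a word \emph{extendable} if it is a suffix of arbitrarily
long normal words.

At least $l+1$ words of length $l$ are extendable. Otherwise, for large
$t$, the set
\[
 \{w:\ uw\text{ is normal for some }u\text{ of length }t\}
\]
would satisfy (A1). The number of normal words of each length would then
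be bounded, contrary to our supposition.

For each extendable $w$ of length $l$, take a normal word $uw$ longer
than every leading word of $Z$. Let $w'$ be its shortest suffix that is
not a leading word of $Z$. Then $|w'|\ge l$, so $w'$ ends in $w$. Write
$w'=X_iw''$, where $w''$ is the leading word of some $z\in Z$. Then $w'$
is the leading word of $X_iz\in Z^+$. Different $w$ give different $w'$.
\end{proof}

Put $g_i=a_{-1}a_{-2}\cdots a_{-i}$ and $g_0=1$, so that
$\partial^iy=\sigma^i(yg_i)$. We now use the tensor product
$K\otimes_\C M$, in which the first factor is a fresh copy of $K$. The
map of left $F_K$-modules
\[
 \iota\colon\B_K\to(K\otimes_\C M)^\eta,\qquad
 \iota(y)=(yg_iv)_{0\le i<\eta},
\]
is injective. To see this, embed $K\otimes_\C M$ in $D(x)\otimes_DM$.
The vectors $g_iv$ are the iterates of $v$ under the semilinear map
$a_{-1}\sigma^{-1}$. In dimension $\eta$, the span of the first $\eta$
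iterates is stable under this map. By Lemma~\ref{lem:stable} the span is
stable under $F$. It contains $v$, so it is the whole space. An element
of $\B_K$ that kills these vectors is therefore zero.

Define
\[
 Y(j,p)=\{y\in A_K:\ yg_i\in N_{j,K}\text{ for }0\le i\le p\},\qquad
 e(j,p)=\dim_KY(j,p).
\]
The condition is equivalent to $\partial^iy\in N_{j,K}$ for
$0\le i\le p$. Note that $e(j,0)=s_j$ and $Y(j,p)\supseteq N_{j-p}$.
We claim that
\begin{align}
 e(l+p,p)-e(l+p-1,p)&\ge l+1 &&(1\le l\le\delta,\ 0\le p<\eta),
 \label{eq:e1}\\
 e(j,p)-e(j,p+1)&\le h_{j+1}, \label{eq:e2}\\
 e(c-1,p)-e(c-1,p+1)&\ge\eta &&(0\le p\le\eta-2). \label{eq:e3}
\end{align}

For~\eqref{eq:e1}, every $y\in Y(l+p,p)$ has $yg_i\in N_{c,K}$ for all
$i<\eta$. So we may define
\[
 \Theta(y)=\bigl((1\otimes\psi_0)(yg_i)\bigr)_{i<\eta}
 \in(K\otimes_\C M)^\eta .
\]
On polynomials of degree at most $l$, this agrees with $\iota$. If
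$y\in Y(l+p-1,p)$, then $X_ry\in Y(l+p,p)$ and all the $yg_i$ lie in
$N_{c-1,K}$. Hence $\Theta(X_ry)=X_r\Theta(y)$.
Lemma~\ref{lem:boundary} now applies to
$Z=\iota^{-1}\Theta(Y(l+p-1,p))$ and $Z^+=\iota^{-1}\Theta(Y(l+p,p))$.
The dimension of $Z^+/Z$ is at most the left side of~\eqref{eq:e1}.

For~\eqref{eq:e2}, $Y(j,p+1)$ is the kernel of the map
$y\mapsto yg_{p+1}$ from $Y(j,p)$ to $N_{j+1,K}/N_{j,K}$.
For~\eqref{eq:e3}, apply Lemma~\ref{lem:rank} to $\psi$ on
$Y(c-1,p+1)\subseteq Y(c-1,p)$, using~\eqref{eq:psi}. The larger space
contains $N_\delta\supseteq N_{\eta-1}$, so its image spans $M$.

By~\eqref{eq:e1} with $l=\delta$, and by~\eqref{eq:e2},
\[
 e(\delta+p,p+1)\ge e(\delta+p-1,p)+\delta+1-h_{\delta+p+1}.
\]
Sum over $0\le p\le\eta-2$, and compare with the sum of~\eqref{eq:e3}:
\[
 s_{c-1}-\eta(\eta-1)\ \ge\ e(c-1,\eta-1)\ \ge\
 s_{\delta-1}+(\eta-1)(\delta+1)-(s_c-s_\delta).
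\]
The case $p=0$ of~\eqref{eq:e1} gives $h_l\ge l+1$ for $l\le\delta$.
Hence $s_{\delta-1}+s_\delta\ge(\delta+1)^2$. Writing
$C=\delta+\eta+1=\Lambda-h+1$, we obtain
\[
 s_{c-1}+s_c\ \ge\ (C-\eta)^2+(\eta-1)C\ \ge\ \tfrac34C^2-C\ >\
 \tfrac34(\Lambda-h)^2 .
\]
By~\eqref{eq:trap}, $h_c+2\sum_{c<j\le L}h_j\ge h^2$. Therefore
\[
 2\dim A\ \ge\ 2s_L\ >\ \tfrac34(\Lambda-h)^2+h^2\ \ge\ \tfrac49\Lambda^2 .
\]
The last inequality holds because its left side decreases in $h$ on
$[0,\Lambda/3]$, with equality at $h=\Lambda/3$. This contradicts the
hypothesis, and Step~4 is proved.

\paragraph{Step 5: finite-dimensional simple $\B$-modules have dimension
at most $\eta$.} Take a maximal chain of $\B$-stable $D$-subspaces of $M$.
The annihilators of its factors are prime ideals, and their product is
zero. A simple $\B$-module is thus a module over a prime quotient
$\bar\B$ that acts faithfully on a $D$-space of dimension at most $\eta$.

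By Step~4, $\bar\B$ is finite-dimensional or has Gelfand--Kirillov
dimension one. In both cases, using (A2) in the second, its central
localization is the algebra of $\mu\times\mu$ matrices over a field, for
some $\mu$. Clearing the denominator of a nilpotent Jordan block gives an
element of $\bar\B$ of nilpotency index $\mu$. So $\mu\le\eta$. By (A3)
and Burnside's theorem, finite-dimensional simple $\bar\B$-modules have
dimension at most $\mu$.

\paragraph{Step 6: a count when $\eta<\nu$.} We show that in this case
\begin{equation}
\label{eq:lattice}
 \dim A\ \ge\ \nu\delta+\eta(\Lambda-\eta).
\end{equation}
Consider the decreasing chain of $R$-submodules
\[
 \Gamma_k=\{z\in M:\ \xi(uz)\in\pp\text{ for all }|u|\le k\}.
\]
They satisfy $X_i\Gamma_{k+1}\subseteq\Gamma_k$. We first prove
\begin{equation}
\label{eq:index}
 \dim_K\Gamma_{\eta-1}/\Gamma_c\ \le\ \dim A-\eta(\Lambda-\eta).
\end{equation}
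For large $Q$, let $G_Q$ consist of the $z\in M$ such that, for every
$r$, the element $\xi(u_rz)$ lies in $\pp$ and has degree at most
$Q+r-1-L$. Then $\dim_KG_Q=\sum_r(Q+r-1-L)$. The $G_Q$ increase with $Q$,
and their union contains $\Gamma_{\eta-1}$.

The tuples $(p_r)\in R^\eta$ with $\deg p_r\le Q-r+1$ and
$\sum_rp_r\cdot w_r=0$ in $A_K$ form a $K$-space of dimension at least
$\sum_r(Q-r+2)-\dim A$. Map such a tuple injectively to
$z=\sum_rp_r(w_rv)\in M$. For $|u|\le c$, equation~\eqref{eq:real} gives
$\xi(uz)=\sum_rp_rf(uw_r)$. This lies in $\pp$, because $f$ is $R$-linear
modulo $\pp$. Together with the degree bound in~\eqref{eq:f}, this shows
that $z\in G_Q\cap\Gamma_c$. Hence
\[
 \dim_KG_Q/(G_Q\cap\Gamma_c)\le\dim A-\sum_{r=1}^\eta(L+3-2r)
 =\dim A-\eta(\Lambda-\eta).
\]
Letting $Q$ grow proves~\eqref{eq:index}.

There are $\delta$ quotients $\Gamma_k/\Gamma_{k+1}$ with
$\eta-1\le k<c$. If each has $W$ as a composition factor,
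then~\eqref{eq:index} gives~\eqref{eq:lattice}. Suppose that one does
not. Fix that $k$, and put $\Gamma=\sum_ww\Gamma_k$, summed over all words.
This is stable under $R$ and $F$. Each module
$(wX_i\Gamma_k+w\Gamma_k)/w\Gamma_k$ is a quotient of
$\Gamma_k/\Gamma_{k+1}$. By induction on word length, $\Gamma/\Gamma_k$ is
a sum of modules of finite length without the composition factor $W$.
In particular it contains no copy of $W$.

Given $y\in A_K$, write $y=p\cdot1$ with $p\in R$. The vector $z=pv$
satisfies
\[
 \xi(uz)=pf(u)\equiv f(uy)\pmod{\pp}\qquad(|u|\le k+1).
\]
The congruences with $|u|\le k$ determine $z$ modulo $\Gamma_k$. So
$y\mapsto z$ defines an $R$-linear map $\chi\colon A_K\to M/\Gamma_k$.
Taking $u=u'X_i$ shows that $X_iz$ represents $\chi(X_iy)$. Thus the
induced map $\bar\chi\colon A_K\to M/\Gamma$ is also $F$-linear.

Choose $y\in M_\nu(\C)$ with $\beta(y)\ne0$. Then $f(y)\notin\pp$, so
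$\chi(y)\ne0$. Hence $\chi(M_\nu(K))$ is a nonzero sum of copies of $W$,
and it cannot lie in $\Gamma/\Gamma_k$. It follows that
$\bar\chi(M_\nu(\C))\neq0$. The simple $F$-module $\C^\nu$ is therefore a
subquotient of $M$, and so it is a $\B$-module. Step~5 gives
$\nu\le\eta$, a contradiction. This proves~\eqref{eq:lattice}.

\paragraph{Step 7: conclusion.} If $h>\nu$, then~\eqref{eq:trap} gives
$\dim A>\nu(\Lambda-\nu)$. If $h\le\nu$ and $\eta<\nu$,
then~\eqref{eq:lattice} gives
\[
 \dim A\ \ge\ \nu(\Lambda-h)+\eta(\Lambda-\eta-\nu)\ >\ \nu(\Lambda-\nu),
\]
since $\eta+\nu\le(1+\sqrt2)\Lambda/3<\Lambda$. In the remaining case
$\eta=h=\nu$, and~\eqref{eq:trap} gives $\dim A\ge\nu(\Lambda-\nu)$.

Suppose equality holds. Then we are in the last case, and
$h_j=\min(j+1,\nu)$ for $j\le c=L+1-\nu$. For such $j$, the elements
$\partial^iw_r$ with $i+r-1\le j$ lie in $N_{j,K}$, and there are $s_j$ of
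them. By~\eqref{eq:psi}, $\psi$ sends them to the $K$-independent vectors
$\partial^i(w_rv)$. So they form a basis of $N_{j,K}$.

It follows that $\partial$ is injective from $N_{j,K}/N_{j-1,K}$ to
$N_{j+1,K}/N_{j,K}$ for $j<c$. Since $\sigma$ is bijective on these
quotients, right multiplication by $a_0$ is injective too. Hence
$1,a_0,\dots,a_0^c$ are independent over $K$. A general complex
specialization of the variables $x_{i,0}$ gives the required
$a\in N_1$. \qed

\section{Proof of Theorem~\ref{thm:update}(a)--(c)}
\label{app:update}

\paragraph{Holonomy form.} Fix the gauge so that every tree edge carries
$I$. This writes $U=\Psi(H)\,T_{ij}$, with $\Psi$ equivariant under
conjugation. The real algebra $\mathcal A$ generated by the $H_k^{\pm1}$
is closed under transposition, and so is its commutant.

The commutant is spanned by its orthogonal elements. Indeed, a symmetric
element is a combination of its spectral projections $P$, and $I-2P$ is
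orthogonal. A skew element $X$ is the derivative at $0$ of the orthogonal
curve $e^{tX}$. By equivariance, $\Psi(H)$ commutes with every orthogonal
element of the commutant. So $\Psi(H)\in\mathcal A$ by (A5).

The complexification of $\mathcal A$ is semisimple. By
Section~\ref{sec:forced}, $\Psi(H)=\sum_{|w|\le\lambda(d)}c_w\,w(H)$ for
some real vector $(c_w)$. Choose the solution of least Euclidean norm.
Conjugating $H$ does not change the set of solutions, so the $c_w$ are
invariant. By Theorem~\ref{thm:trace} and (A5), the traces of words of
length at most $3d-3$ determine the orbit of $H$. Each $c_w$ is therefore
a function of these traces.

\paragraph{Walk form.} Let $E_{uv}$ be the $n\times n$ matrix units.
Repeat the argument with the $nd\times nd$ generators $E_{uu}\otimes I$,
one for each vertex, and $E_{uv}\otimes T_{uv}$, one for each oriented
edge. This family is closed under transposition. The orthogonal matrices
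commuting with all the $E_{uu}\otimes I$ are exactly the changes of
frames. So $E_{ij}\otimes U(T)$ lies in the generated algebra, and
orthogonal conjugacy of two such families is gauge equivalence.

A nonempty word of length $k$ is either zero or $E_{uv}\otimes T_p$ for a
walk $p$ with at most $k$ edges. Its trace is zero or the Wilson loop of
$p$. Reading off the $(i,j)$ block, and again taking coefficients of least
norm, gives~(b).

\paragraph{Continuous updates.} In either form, write the messages as
$m_w(T)$, and let $\mathbf t(T)$ be the vector of the stated Wilson loops.
The configuration space is compact, and the fibres of $\mathbf t$ are the
gauge orbits. So every continuous invariant is a continuous function of
$\mathbf t$.

For each configuration $T^0$, the Frobenius error
\[
 \epsilon_{T^0}(T)=\Bigl\|U(T)-\sum_wc_w(T^0)\,m_w(T)\Bigr\|
\]
is continuous, invariant, and zero at $T^0$. Given $\epsilon>0$, finitely
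many of the sets $\{\epsilon_{T^0}<\epsilon\}$ cover all configurations.
Average the corresponding vectors $(c_w(T^0))$ with weights proportional
to $\max(0,\epsilon-\epsilon_{T^0}(T))$. This gives continuous invariant
coefficients with error at most $\epsilon$ everywhere. By the Weierstrass
theorem they are uniform limits of polynomials in $\mathbf t$. The messages
are bounded and finite in number, so~(c) follows. \qed

\end{document}
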